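# A Sharp Accuracy Barrier for Stable Real Linear Wave Packet Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave packets built from high-order rational kernels approximate generalized eigenfunctions on the absolutely continuous spectrum. We determine how much of their accuracy survives when convergence is required for every spectral type. We consider real linear approximate identities that are independent of the operator and obey the stability bounds of resolvent sampling at distance $\epsilon$ from the real axis. For $s>2$, such a scheme can converge spectrally almost everywhere for every self-adjoint operator, and have error $O(\epsilon^s\log^\gamma(1/\epsilon))$ on $C^s$ densities, if and only if $\gamma>(s-2)/2$. This is a case of an exact integral test, which also excludes geometric convergence on analytic densities. Schemes that violate the test diverge under every normalization, at spectrally almost every energy in $(-2,2)$, for a generic $\ell^p$ perturbation of the free Jacobi matrix, $2<p<\infty$. This applies to all the standard rational kernels of order at least three. Two-scale rational kernels attain the permitted $C^s$ rates with a fixed number of linear solves, and a nonlinear switch avoids the barrier.

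## 1 Introduction

A self-adjoint operator with continuous spectrum is diagonalized by generalized eigenfunctions, which belong to the dual of a nuclear test space [1]. They exist almost everywhere with respect to the spectral measure, whatever its type. This includes singular continuous spectrum, which is generic in many natural families of operators [16].

Colbrook, Horning and Xie [4] approximate generalized eigenfunctions by wave packets $K_\epsilon(\lambda-A)f$, using the rational kernels of [3]. A kernel of order $m$ costs $2m$ linear solves, with shifts at a distance of order $\epsilon$ from the real axis. They prove almost everywhere convergence on intervals of absolutely continuous spectrum. Where the relevant spectral density is $C^s$, their error bound is $O(\epsilon^s)+O(\epsilon^m\log(1/\epsilon))$. A parallel theory for unitary operators appears in [2].

For the Poisson kernel, no assumption on the spectral type is needed. This is the content of Doob's relative Fatou theorem [7]; see Derzko [5] for generalized eigenfunctions and Poltoratski [15] for ratios of Cauchy transforms. Similar results for other nonnegative kernels underlie distribution-free kernel regression [11]. However, nonnegative kernels saturate at second order [13]. This leaves three questions.

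- The convergence theorems of [4] assume absolute continuity. *Is this assumption necessary for high-order kernels?*
- The number of shifts, their positions and their weights could all vary with $\epsilon$ and $\lambda$. *Can some choice keep the rates of [4] and converge for every spectral type?*
- If it cannot, some accuracy must be given up. *Exactly how much?*

We answer these questions for stable real linear schemes (Definition 1). Call a scheme universal if, after normalization, it converges spectrally almost everywhere for every operator. For $s>2$ and a mildly regular loss factor $L$, we show that a universal stable scheme can have error $O(\epsilon^sL(\epsilon)^{s-2})$ on $C^s$ densities precisely when
$$\int_0^1\frac{d\epsilon}{\epsilon L(\epsilon)^2}<\infty$$
(Theorem 1). In particular, the rate $\epsilon^m\log(1/\epsilon)$ of [4] on $C^m$ densities is compatible with universality for $m=3$, but for no $m\ge4$. When the test fails, the scheme diverges for generic Jacobi matrices that are compact perturbations of the free one (Theorem 2). We also identify the universal kernels among those of [4] (Corollary 4). We are not aware of an earlier published lower bound of this kind.

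The lower bound has three steps. High accuracy forces the kernels to have a definite amount of negative mass at each scale. If these amounts are not summable, a fixed point argument produces measures concentrated mostly on the zeros of their own smoothings. The Killip–Simon sum rule [12] then realizes such measures by small changes of a Jacobi matrix, within a category argument modeled on [16]. The outcome resembles Godunov's barrier for linear monotone difference schemes [9], which is also avoided by nonlinear limiting.

Section 2 describes the class of schemes and gives an example of the obstruction. Section 3 introduces the two-scale kernels and states the main theorems. Section 4 applies the results to the kernels of [4]. The proofs are in Appendix A.

**Notation:** We write $\langle\cdot|\cdot\rangle$ for the pairing of $\Phi^*$ with $\Phi$ that extends the inner product $\langle\cdot,\cdot\rangle$ of $H$. For a kernel denoted by a capital letter, $K_\epsilon(x)=K(x/\epsilon)/\epsilon$. The Poisson kernel is $P(x)=1/(\pi(1+x^2))$. We put $k^-=\max(-k,0)$ and $B(\lambda,r)=[\lambda-r,\lambda+r]$. The symbol $C^s$ means $C^{n,\alpha}$ with $s=n+\alpha$ and $0\le\alpha\le1$. Constants $C$ may change from line to line and never depend on $\epsilon$.

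## 2 Wave packets in a rigged Hilbert space

### 2.1 Generalized eigenfunctions

We work in the setting of [4]. Thus $\Phi\subset H\subset\Phi^*$ is a rigged Hilbert space with $\Phi$ countably Hilbert and nuclear, $A$ is self-adjoint with $A\Phi\subset\Phi$, and $0\ne f\in\Phi$. With $E$ the projection-valued measure of $A$, let $\mu_{f,\phi}=\langle E(\cdot)f,\phi\rangle$ and $\mu_f=\mu_{f,f}$. The generalized eigenfunctions associated with $f$ are given, for $\mu_f$-almost every $\lambda$, by
$$\langle u_\lambda|\phi\rangle=\frac{d\mu_{f,\phi}}{d\mu_f}(\lambda).$$
In particular, $\langle u_\lambda|f\rangle=1$.

We use the following standard form of the expansion theorem [1]. There is a separable Hilbert space $X$, with continuous inclusions $H\subset X\subset\Phi^*$, such that
$$\int\|u_t\|_X^2\,d\mu_f(t)<\infty,\qquad h(A)f=\int h(t)u_t\,d\mu_f(t)\tag{1}$$
for every bounded Borel function $h$. The second integral is a Bochner integral in $X$.

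Indeed, by nuclearity some Hilbert completion of $\Phi$ maps into $H$ by a Hilbert–Schmidt operator, and $X$ is its dual. For an orthonormal basis $\phi_j\in\Phi$ of this completion, $\sum_j\int|\langle u_t|\phi_j\rangle|^2d\mu_f\le\sum_j\|\phi_j\|^2<\infty$.

### 2.2 Stable schemes

We allow wave packets of the general form
$$u_\lambda^{(\epsilon)}=k_\epsilon(\lambda,A)f,$$
where the function $k_\epsilon$ does not depend on $A$ or $f$. For a measure $\mu$, write $[k_\epsilon\mu](\lambda)=\int k_\epsilon(\lambda,t)\,d\mu(t)$, and use the same notation for densities. Then $\langle u_\lambda^{(\epsilon)},\phi\rangle=[k_\epsilon\mu_{f,\phi}](\lambda)$.

**Definition 1 (Stable scheme).** A stable scheme is a family of continuous functions $k_\epsilon:\mathbb R^2\to\mathbb R$, $0<\epsilon\le1$, continuously differentiable in the second variable, with the following properties for some $C_0\ge1$.

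- (i) *Bounded mass:* $\int|k_\epsilon(\lambda,t)|\,dt\le C_0$ for all $\lambda$, and $\int|k_\epsilon(\lambda,t)|\,d\lambda\le C_0$ for all $t$.
- (ii) *Resolution $\epsilon$:* $|\partial_tk_\epsilon(\lambda,t)|\le C_0/(\epsilon^2+(\lambda-t)^2)$.
- (iii) *Consistency:* for each $\varphi\in C_c(\mathbb R)$, both $\int k_\epsilon(\cdot,t)\varphi(t)\,dt$ and $\int\varphi(\lambda)k_\epsilon(\lambda,\cdot)\,d\lambda$ converge uniformly to $\varphi$ as $\epsilon\to0$.

No regularity in $\epsilon$ is assumed. Integrating (ii) from infinity gives
$$|k_\epsilon(\lambda,t)|\le C_0\min\{2/\epsilon,\ 1/|\lambda-t|\}.\tag{2}$$

Conditions (i) and (iii) describe an approximate identity. Condition (ii) holds for any combination $\sum_j\alpha_j(A-z_j)^{-1}f$ with $\sum_j|\alpha_j|\le C$, $|\operatorname{Im}z_j|\ge\epsilon$ and $|z_j-\lambda|\le C|\operatorname{Im}z_j|$, however many shifts it uses.

The schemes of [4] are stable. They have $k_\epsilon(\lambda,t)=K_\epsilon(\lambda-t)$, where
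$$K(x)=\frac1\pi\operatorname{Im}\sum_{j=1}^m\frac{\alpha_j}{x-z_j},\qquad\sum_{j=1}^m\alpha_j=1,\qquad\sum_{j=1}^m\alpha_jz_j^l=0\quad(0<l<m),\tag{3}$$
and the $z_j$ are distinct points of the upper half-plane. Such a kernel has integral one, vanishing moments of orders $1,\dots,m-1$, and decay $O(|x|^{-m-1})$ [3].

**Definition 2 (Universality and accuracy).** A scheme is *universal* if, for every $\Phi,H,A,f$ as in Section 2.1 and $\mu_f$-almost every $\lambda$, there are scalars $c_\epsilon$ such that $c_\epsilon u_\lambda^{(\epsilon)}\to u_\lambda$ weak-$*$ as $\epsilon\to0$. It has *accuracy $e(\epsilon)$* on a class of densities if
$$[k_\epsilon\rho](\lambda)-\rho(\lambda)=O(e(\epsilon))$$
for each $\rho$ in the class and each $\lambda\in\mathbb R$. The implied constant may depend on $\rho$ and $\lambda$.

Since $\langle u_\lambda|f\rangle=1$, if any normalization works then so does division by $\langle u_\lambda^{(\epsilon)},f\rangle$. When $\rho$ is the density of $\mu_{f,\phi}$, the error in Definition 2 is the one bounded in [4, Theorem 2].

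We use two classes of densities. The first is $C_c^s(\mathbb R)$. The second is the Banach space $\mathcal A$ of analytic densities with norm $\|\rho\|_{L^1}+\sup_\xi e^{|\xi|}|\hat\rho(\xi)|$, where $\hat\rho(\xi)=\int e^{-i\xi t}\rho(t)\,dt$.

### 2.3 A canonical example

The third-order kernel (3) with poles $-1+i$, $i$, $1+i$ is
$$K(x)=\frac{2(4-x^2)}{\pi(1+x^2)(4+x^4)},\qquad\text{so that}\qquad K(0)+170K(\pm3)=0.$$
Suppose that $\mu_f$ consists of a light atom at $\lambda$ and an atom 170 times heavier at $\lambda+3\epsilon$. By (1), the wave packet at $\lambda$ is a multiple of $u_\lambda-u_{\lambda+3\epsilon}$. It is orthogonal to $f$, so no multiple of it has the correct pairing with $f$.

This happens for one value of $\epsilon$ and affects a small fraction of the mass. The question is whether such fractions can accumulate over infinitely many scales.

## 3 The price of universal convergence

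### 3.1 Two-scale kernels

The example suggests making the negative part of the kernel small. We therefore smooth with a positive kernel at scale $\epsilon$ and correct its moments at a larger scale $\eta$.

Call $L:(0,1]\to[1,\infty)$ *admissible* if $L(\epsilon)$ is nonincreasing and $\epsilon^{1/2}L(\epsilon)$ is nondecreasing. Examples are $L\equiv1$ and $L(\epsilon)=(1+(2\beta)^{-1}\log(1/\epsilon))^\beta$ with $\beta>0$. Put $\eta=\eta(\epsilon)=\epsilon L(\epsilon)$.

Given $s>2$, fix an integer $m\ge2s$ and let
$$G(x)=\frac{c_m}{1+\left(x\sin\frac{\pi}{2m}\right)^{2m}},\qquad\int G=1.$$
Let $M$ be a kernel (3) of order $m$ with $\operatorname{Im}z_j=1$. We use the Boolean sum (cf. [10]) of the two smoothings:
$$k_\epsilon(\lambda,t)=\big(G_\epsilon+M_\eta-G_\epsilon*M_\eta\big)(\lambda-t).\tag{4}$$

This kernel is rational. If $w_1,\dots,w_m$ are the poles of $G$ in the upper half-plane, the residue theorem shows that its poles lie among $\epsilon w_i$, $\eta z_j$, $\epsilon w_i+\eta z_j$ and their conjugates. A wave packet therefore costs at most $2m(m+2)$ solves, with bounded weights and shifts at distance at least $\epsilon$ from the real axis.

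For analytic densities we use (4) with a different, non-rational $M$: a real even Schwartz function with $0\le\hat M\le1$ and $\hat M=1$ on $[-1,1]$.

### 3.2 Convergence and divergence theory

The correction to $G_\epsilon$ in (4) has mass $O(L^{-2})$. Our main result shows that summability of this mass over dyadic scales is sufficient for universality, and that no stable scheme does better.

**Theorem 1 (Integral test).** *Let $s>2$ and let $L$ be admissible. The following are equivalent.*

- *(a) $\displaystyle\int_0^1\frac{d\epsilon}{\epsilon L(\epsilon)^2}<\infty$.*
- *(b) Some universal stable scheme has accuracy $\epsilon^sL(\epsilon)^{s-2}$ on $C_c^s(\mathbb R)$.*
- *(c) For some $c>0$, some universal stable scheme has accuracy $\exp(-c/(\epsilon L(\epsilon)))$ on $\mathcal A$.*

*If (a) holds, the rational scheme (4) realizes (b), its Schwartz variant realizes (c), and their normalized wave packets converge in the norm of $X$ for $\mu_f$-almost every $\lambda$. For the rational scheme, $\langle u_\lambda^{(\epsilon)},\phi\rangle$ converges at the rate in (b) whenever $\mu_{f,\phi}$ has a $C^s$ density near $\lambda$.*

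*Proof.* See Appendix A. ∎

Taking $L\equiv1$ shows that no universal stable scheme has accuracy $\epsilon^s$ on $C_c^s$ with $s>2$, or accuracy $e^{-c/\epsilon}$ on $\mathcal A$. Both rates are attained without universality, by the respective kernels $M_\epsilon$. Taking $L$ to be a power of the logarithm gives the exact thresholds.

| Densities | Accuracy | Attained by a universal stable scheme if and only if |
|---|---|---|
| $C_c^s$, $s>2$ | $\epsilon^s\log^\gamma(1/\epsilon)$ | $\gamma>(s-2)/2$ |
| $C_c^m$, integer $m\ge3$ | $\epsilon^m\log(1/\epsilon)$ | $m=3$ |
| $\mathcal A$ | $\exp\big(-c\,\epsilon^{-1}\log^{-\beta}(1/\epsilon)\big)$, some $c>0$ | $\beta>1/2$ |

The counterexamples are nearest-neighbor lattice Hamiltonians. On $H=\ell^2(\mathbb N)$, consider Jacobi matrices
$$(Ju)_j=a_{j-1}u_{j-1}+b_ju_j+a_ju_{j+1},\qquad a_j>0,\quad b_j\in\mathbb R,\quad u_0=0.$$
Let $\mathcal J_p$ consist of those with $(\log a_j),(b_j)\in\ell^p$. It is complete under the metric
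$$\operatorname{dist}_p(J,J')^p=\sum_j\big(|\log a_j-\log a_j'|^p+|b_j-b_j'|^p\big).$$

We take $\Phi$ to be the rapidly decreasing sequences and $f=e_1$, and write $\mu_J=\mu_{e_1}$. Each $J\in\mathcal J_p$ has essential spectrum $[-2,2]$, so $\operatorname{supp}\mu_J\supset[-2,2]$. By the recurrence, every nonzero generalized eigenfunction has a nonzero first entry.

**Theorem 2 (Generic divergence).** *Let $2<p<\infty$ and $s>2$, and let $L$ be an admissible function for which (a) fails. Suppose that a stable scheme has the accuracy in (b) or in (c). Then there is a dense $G_\delta$ subset of $\mathcal J_p$, depending on the scheme, with the following property. For each $J$ in this set and $\mu_J$-almost every $\lambda\in(-2,2)$, no scalars $c_\epsilon$ make $c_\epsilon k_\epsilon(\lambda,J)e_1$ converge weak-$*$ to a nonzero generalized eigenfunction.*

*Proof.* See Appendix A. ∎

Theorem 2 follows from a criterion that involves only the negative part of the kernel. Let
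$$W(x)=\min\{x^2,x^{-2}\},$$
so that $W(2^nx)$ emphasizes distances of order $2^{-n}$.

**Theorem 3 (Negative mass criterion).** *Let $k_\epsilon$ be a stable scheme. Suppose that $\epsilon_n\to0$ and*
$$\sum_{n=1}^\infty\int k_{\epsilon_n}^-(\lambda,t)\,W\big(2^n(\lambda-t)\big)\,dt=\infty\qquad\text{for every }\lambda\in(-2,2).\tag{5}$$
*Then the conclusion of Theorem 2 holds for every $2<p<\infty$, even if $\epsilon$ is restricted to the sequence $(\epsilon_n)$.*

*Proof.* See Appendix A. ∎

The proof uses the intermediate value theorem, and we make no claim about complex-valued filters.

## 4 Application to rational convolution kernels

For a fixed kernel, the negative mass is the same at every scale. This determines when the hypothesis of absolute continuity in [4, Theorem 1] can be removed by renormalizing.

**Corollary 4.** *The scheme defined by a kernel (3) is universal if and only if $m=1$, or $m=2$ and $z_1z_2\in\mathbb R$. For every other kernel (3), the conclusion of Theorem 2 holds along any prescribed sequence of smoothing parameters tending to zero.*

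The barrier depends on linearity. It disappears if the computed quantities are allowed to select the kernel.

**Proposition 5 (A nonlinear switch).** *Let $K$ be continuous, with $\int K=1$ and $|K|\le CP$. Output $K_\epsilon(\lambda-A)f$ if*
$$|\langle K_\epsilon(\lambda-A)f,f\rangle|\ge\tfrac12\langle P_\epsilon(\lambda-A)f,f\rangle,$$
*and output $P_\epsilon(\lambda-A)f$ otherwise. After division by its inner product with $f$, the output converges to $u_\lambda$ in $X$ for $\mu_f$-almost every $\lambda$. If $\mu_f$ has a continuous positive density near $\lambda$, the first option is chosen for all small $\epsilon$.*

Both results are proved in Appendix A. The switch costs at most two additional solves. It retains the rates of [4] wherever $\mu_f$ has a continuous positive density.

The restriction $p>2$ in Theorem 2 is sharp. For $J\in\mathcal J_2$, the absolutely continuous part of $\mu_J$ has positive density almost everywhere in $(-2,2)$ [12, Theorem 1]. For any kernel (3), both $K_\epsilon*\mu_J$ and $P_\epsilon*\mu_J$ tend to this density Lebesgue almost everywhere. The switch then eventually chooses $K$, so the original wave packets converge on a set of positive $\mu_J$-measure.

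## Appendix A. Proofs of convergence and divergence

### A.1 Convergence of the two-scale schemes

In this subsection $\mu=\mu_f$. We begin with a version of the classical relative Fatou theorem.

**Lemma 1.** *Let $Q$ be continuous, positive, even and nonincreasing on $[0,\infty)$, with $Q\le CP$. If $|K|\le CQ$, then for $\mu$-almost every $\lambda$,*
$$\big\|K_\epsilon(\lambda-A)f-[K_\epsilon*\mu](\lambda)\,u_\lambda\big\|_X=o\big([Q_\epsilon*\mu](\lambda)\big).$$

*Proof.* Put $g(t)=\|u_t-u_\lambda\|_X$. The differentiation theorem for Radon measures [14, Chapter 2] and the separability of $X$ give, for $\mu$-almost every $\lambda$,
$$\int_{B(\lambda,r)}g\,d\mu=o\big(\mu(B(\lambda,r))\big),\qquad\liminf_{r\to0}\frac{\mu(B(\lambda,r))}r>0.$$
By (1), the norm in the lemma is at most $C\int Q_\epsilon(\lambda-t)g(t)\,d\mu(t)$.

Given $\theta>0$, choose $d>0$ such that $\int_{B(\lambda,r)}g\,d\mu\le\theta\mu(B(\lambda,r))$ for $r\le d$. The restriction of $Q_\epsilon$ to $[-d,d]$ is a positive superposition of indicators of centered intervals. Hence the integral over $B(\lambda,d)$ is at most $\theta[Q_\epsilon*\mu](\lambda)$. The remaining integral is $O(\epsilon)$, while $[Q_\epsilon*\mu](\lambda)\ge Q(1)\mu(B(\lambda,\epsilon))/\epsilon$ stays bounded away from zero. ∎

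*Proof that (a) implies (b), (c) and the final assertions of Theorem 1.*

**Stability.** For either choice of $M$, the functions $G,|G'|,|M|,|M'|,|M''|$ are bounded by $CP$. Since $\epsilon\le\eta$ and $P_\epsilon*P_\eta=P_{\epsilon+\eta}$, each of the three terms in (4) satisfies (ii). Conditions (i) and (iii) hold because $G$ and $M$ are integrable with integral one, and $\eta\le L(1)\epsilon^{1/2}\to0$.

**Size of the correction.** We claim that
$$|M_\eta-G_\epsilon*M_\eta|\le CL(\epsilon)^{-2}P_\eta.\tag{6}$$
Let $h=\epsilon/\eta\le1$. Since $G$ is even,
$$M(y)-[G_h*M](y)=\frac12\int G_h(z)\big(2M(y)-M(y-z)-M(y+z)\big)\,dz.$$
Put $R=(1+|y|)/2$. For $|z|\le R$, the second difference is at most $Cz^2/R^2$ in modulus, so this region contributes at most $Ch^2/R^2$. For $|z|>R$ we have $G_h(z)\le Ch^3/z^4$, so this region contributes at most
$$Ch^3\big(|M(y)|R^{-3}+\|M\|_{L^1}R^{-4}\big)\le Ch^2/R^2.$$
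Rescaling by $\eta$ proves (6).

**Universality.** Let $d\nu(t)=\|u_t\|_X\,d\mu(t)$, which is finite by (1). For $r_n=2^{-n}$ and $\lambda\in\operatorname{supp}\mu$, set
$$T_n(\lambda)=\frac{r_n\,[P_{\eta(r_n)}*\nu](\lambda)}{\mu(B(\lambda,r_n/2))}.$$
We use a covering argument familiar from kernel regression [6]. The measure $r_n\,d\mu(\lambda)/\mu(B(\lambda,r_n/2))$ gives mass at most $r_n$ to every interval of length $r_n/2$. Since $\eta(r_n)\ge r_n$, its integral against any translate of $P_{\eta(r_n)}$ is bounded by an absolute constant. Tonelli's theorem gives $\int T_n\,d\mu\le C\nu(\mathbb R)$.

For $r_n/2\le\epsilon\le r_n$, admissibility gives
$$L(r_n)\le L(\epsilon)\le\sqrt2L(r_n),\qquad\eta(r_n)/2\le\eta(\epsilon)\le\eta(r_n).$$
Thus (a) implies $\sum_nL(r_n)^{-2}<\infty$. The series $\sum_nL(r_n)^{-2}T_n$ is then $\mu$-integrable, and its terms tend to zero $\mu$-almost everywhere.

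For the same range of $\epsilon$, we have $P_{\eta(\epsilon)}\le2P_{\eta(r_n)}$ and $[G_\epsilon*\mu](\lambda)\ge G(1)\mu(B(\lambda,r_n/2))/r_n$. By (1) and (6),
$$\frac{\|u_\lambda^{(\epsilon)}-G_\epsilon(\lambda-A)f\|_X}{[G_\epsilon*\mu](\lambda)}\le CL(r_n)^{-2}T_n(\lambda)\longrightarrow0.$$
Lemma 1 with $K=Q=G$ now shows that $u_\lambda^{(\epsilon)}/[G_\epsilon*\mu](\lambda)\to u_\lambda$ in $X$ for $\mu$-almost every $\lambda$.

**Accuracy on $C^s$.** Let $M$ be the rational kernel, let $\rho\in C_c^s$, and put $v=\rho-M_\eta*\rho$. Then $\rho-k_\epsilon\rho=v-G_\epsilon*v$. Taylor's theorem, the evenness of $G$ and the vanishing moments of $M$ give
$$\|\rho-k_\epsilon\rho\|_\infty\le C\epsilon^2\|v''\|_\infty=C\epsilon^2\|\rho''-M_\eta*\rho''\|_\infty\le C\epsilon^2\eta^{s-2}=C\epsilon^sL(\epsilon)^{s-2}.$$

A finite complex measure with a $C^s$ density near $\lambda$ is the sum of such a density $\rho$ and a finite measure vanishing on some $B(\lambda,d)$. Both $G_\epsilon$ and $M_\eta$ are $O(\eta^m)$ on $|x|\ge d/2$, so (4) is $O(\eta^m)$ for $|\lambda-t|\ge d$. Since $\eta^m\le C\epsilon^{m/2}\le C\epsilon^s$, the local estimate follows.

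**Accuracy on $\mathcal A$.** For the Schwartz choice of $M$, the map $\rho\mapsto\rho-k_\epsilon\rho$ has Fourier multiplier $(1-\hat G(\epsilon\xi))(1-\hat M(\eta\xi))$. This is bounded by $2$ and vanishes for $|\xi|\le1/\eta$. The error is therefore at most $C\int_{|\xi|>1/\eta}e^{-|\xi|}d\xi=O(e^{-1/\eta})$. ∎

### A.2 Accuracy forces negative mass

Note that
$$R^{-2}W(x)\le W(x/R)\le R^2W(x)\qquad(R\ge1).\tag{7}$$

**Lemma 2.** *Let $s>2$, let $L$ be admissible, and suppose that a stable scheme has the accuracy in (b) or (c). For each $\lambda$ there is $c_\lambda>0$ such that, for all small $\epsilon$,*
$$\int k_\epsilon^-(\lambda,t)\,W\Big(\frac{\lambda-t}{\eta(\epsilon)}\Big)\,dt\ge\frac{c_\lambda}{L(\epsilon)^2}.$$

*Proof.* Fix $\lambda$ and write $k(t)=k_\epsilon(\lambda,t)$. Choose a Schwartz function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$. In case (b), take $\chi$ supported in $[-1,1]$. In case (c), take $\hat\chi$ supported in $[-1,1]$; a normalized square of a function with even, nonnegative, smooth Fourier transform supported in $[-1/2,1/2]$ will do.

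Let $r=R\eta$, where $R\ge1$ is a constant to be chosen and $\epsilon$ is small enough that $r\le1$. Define
$$\rho_j(t)=\Big(\frac{t-\lambda}r\Big)^j\chi\Big(\frac{t-\lambda}r\Big),\qquad j=0,2.$$
With $c_0=1/(16C_0)$, we claim that for a suitable $R$ and all small $\epsilon$,
$$\Big|\int k\rho_j\,dt-\rho_j(\lambda)\Big|\le\frac{c_0^2}8\Big(\frac\epsilon r\Big)^2,\qquad j=0,2.\tag{8}$$

In case (b), apply the uniform boundedness principle on the Banach space of $C^s$ functions supported in $B(\lambda,1)$. Since $\|\rho_j\|_{C^s}\le Cr^{-s}$, the left side of (8) is at most
$$C\epsilon^sL^{s-2}r^{-s}=CR^{2-s}(\epsilon/r)^2,$$
with $C$ independent of $R$. As $s>2$, a large $R$ gives (8).

In case (c), apply the same principle on $\mathcal A$, where $\|\rho_j\|_{\mathcal A}\le Ce^{1/r}$. For $R\ge2/c$, the left side of (8) is at most $Ce^{-c/(2\eta)}$. This is $o(L^{-2})$, because $\eta\to0$ and $L(\epsilon)\le L(1)^2/\eta$. Again (8) follows.

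Now (8) with $j=0$ gives $\int|k|\rho_0\ge1/2$. By (2), the interval $B(\lambda,c_0\epsilon)$ contributes at most $1/4$ to this integral. Hence
$$\int|k|\rho_2\,dt\ge\frac{c_0^2}4\Big(\frac\epsilon r\Big)^2.$$
Since $2k^-=|k|-k$ and $\rho_2(\lambda)=0$, (8) with $j=2$ gives $\int k^-\rho_2\,dt\ge c_0^2/(16R^2L^2)$. Finally, $x^2\chi(x)\le CW(x)$, so (7) gives $\rho_2(t)\le CR^2W((\lambda-t)/\eta)$. ∎

### A.3 Placing mass on the zeros of the smoothed measure

In this subsection and the next, we assume the hypotheses of Theorem 3. We abbreviate $k_n=k_{\epsilon_n}$ and $W^{(n)}(x)=W(2^nx)$.

The first lemma shows that an atom makes $k_n\mu$ negative somewhere at most scales, regardless of where the remaining mass lies. Its proof uses the standard cancellation estimate for Calderón–Zygmund kernels.

**Lemma 3.** *There is a constant $C_1$, depending only on $C_0$, with the following property. Let $\mu$ be a probability measure with $\mu(\{t\})\ge a>0$, and let $I$ be an interval. Then*
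$$\sum_{n:\ k_n\mu\ge0\text{ on }I}\ \int_Ik_n^-(\lambda,t)\,W^{(n)}(\lambda-t)\,d\lambda\le\frac{C_1}a.$$

*Proof.* Define
$$\Delta_n(\lambda,y)=k_n(\lambda,y)-\mathbf 1_{\{|\lambda-t|>2|y-t|\}}\,k_n(\lambda,t).$$
We first show that, with $h=|y-t|>0$ and $r=2^{-n}$,
$$\int|\Delta_n(\lambda,y)|\,W^{(n)}(\lambda-t)\,d\lambda\le C\min\{h/r,\ r/h\}.\tag{9}$$

Put $x=\lambda-t$. For $|x|>2h$, condition (ii) gives $|\Delta_n|\le4C_0h/x^2$. This region contributes at most
$$4C_0h\int_{|x|>2h}\frac{W(x/r)}{x^2}\,dx\le C\min\{h/r,\ r^2/h^2\}.$$
For $|x|\le2h$ we have $\Delta_n=k_n(\lambda,y)$, and there are two cases.

- If $h\le r$, then $W(x/r)\le4h^2/r^2$, and (i) bounds the contribution by $4C_0h^2/r^2$.
- If $h>r$, split the region at $|x|=h/2$. On the inner part, (2) gives $|k_n(\lambda,y)|\le2C_0/h$, while $\int W(x/r)\,dx=8r/3$. On the outer part, $W(x/r)\le4r^2/h^2$ and (i) applies. The total is at most $Cr/h$.

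This proves (9). Its right side has a sum over $n$ bounded by a constant $C_1$ independent of $h$. For $y=t$, its left side vanishes.

Now write
$$[k_n\mu](\lambda)=\mu\big(\{y:2|y-t|<|\lambda-t|\}\big)\,k_n(\lambda,t)+\int\Delta_n(\lambda,y)\,d\mu(y).$$
For $\lambda\ne t$, the coefficient of $k_n(\lambda,t)$ is at least $a$. Wherever $[k_n\mu](\lambda)\ge0$, we therefore have
$$a\,k_n^-(\lambda,t)\le\int|\Delta_n(\lambda,y)|\,d\mu(y).$$
Multiply by $W^{(n)}(\lambda-t)$, integrate over $I$, sum over the indicated $n$, and apply (9). ∎

We would like to put most of the mass of $\mu$ on zeros of the functions $k_n\mu$. Moving the mass also moves the zeros, so we use a fixed point theorem. The Kakutani–Fan–Glicksberg theorem [8] concerns a nonempty compact convex set $Y$ in a Hausdorff locally convex space. It states that a correspondence from $Y$ to itself with closed graph and nonempty convex values has a fixed point.

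**Lemma 4.** *Let $I_1,\dots,I_q\subset(-2,2)$ be compact intervals of positive length. Let $w_1,\dots,w_q>0$, and let $\omega$ be a nonnegative measure with $\omega(\mathbb R)+\sum_iw_i=1$. For every $\theta\in(0,1)$ and $N\in\mathbb N$, there are probability measures $\kappa_i$ on $I_i$ such that $\mu=\omega+\sum_iw_i\kappa_i$ satisfies*
$$\kappa_i\big(\{\lambda:[k_n\mu](\lambda)=0\text{ for some }n\ge N\}\big)\ge1-2\theta,\qquad i=1,\dots,q.$$

*Proof.* **Positive values.** Put $a=\theta\min_iw_i$, and let $I_i'$ be the middle half of $I_i$. Choose a continuous $\varphi_i\ge0$ supported in $I_i$ and equal to $1$ on $I_i'$. By (iii), we may increase $N$ so that
$$\Big|\int\varphi_i(\lambda)k_n(\lambda,t)\,d\lambda-\varphi_i(t)\Big|\le a/2$$
for all $i$, all $t$ and all $n\ge N$. If $\mu$ is a probability measure with $\mu(I_i')\ge a$, then $\int\varphi_i\,[k_n\mu]\,d\lambda\ge a/2$. Thus $k_n\mu$ is positive somewhere on $I_i$ for every $n\ge N$.

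**Choice of atoms.** Let
$$d_{i,n}(t)=\int_{I_i}k_n^-(\lambda,t)\,W^{(n)}(\lambda-t)\,d\lambda.$$
For $\lambda$ in the interior of $I_i'$, the points $t\notin I_i'$ contribute $O(4^{-n})$ to the $n$th term of (5). So the series (5) still diverges when $t$ is restricted to $I_i'$. By Tonelli's theorem, $\int_{I_i'}\sum_{n\ge N}d_{i,n}(t)\,dt=\infty$.

We can therefore choose $t_i\in I_i'$ and a finite set $F_i$ of integers $n\ge N$ such that
$$S_i:=\sum_{n\in F_i}d_{i,n}(t_i)\ge\frac{C_1}{a\theta}.$$

**The fixed point.** Let $Y$ consist of all families $\sigma=(\sigma_{i,n})$, indexed by $1\le i\le q$ and $n\in F_i$, where $\sigma_{i,n}$ is a probability measure on $I_i$. With the weak topology, $Y$ is compact, convex and metrizable. Define
$$\kappa_i^\sigma=\theta\delta_{t_i}+(1-\theta)\sum_{n\in F_i}\frac{d_{i,n}(t_i)}{S_i}\,\sigma_{i,n},\qquad\mu^\sigma=\omega+\sum_iw_i\kappa_i^\sigma.$$

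Call $(i,n)$ *active* for $\sigma$ if $k_n\mu^\sigma$ is negative somewhere on $I_i$. In that case the continuous function $k_n\mu^\sigma$ takes both signs on $I_i$, and hence has a zero there. Let $\Gamma(\sigma)$ consist of the $\sigma'\in Y$ such that
$$\int|k_n\mu^\sigma|\,d\sigma'_{i,n}=0\qquad\text{for every active pair }(i,n).\tag{10}$$
This set is nonempty and convex.

To check that the graph is closed, let $\sigma^l\to\sigma$, and let $\sigma'^{\,l}\in\Gamma(\sigma^l)$ converge to $\sigma'$. Since $k_n$ is uniformly continuous on compact sets, $k_n\mu^{\sigma^l}\to k_n\mu^\sigma$ uniformly on $I_i$. A pair that is active for $\sigma$ is thus active for $\sigma^l$ when $l$ is large, and (10) passes to the limit.

Hence there is $\sigma\in\Gamma(\sigma)$. Since $\mu^\sigma(\{t_i\})\ge a$, Lemma 3 shows that, for each $i$, the weights $d_{i,n}(t_i)/S_i$ of the inactive pairs sum to at most $C_1/(aS_i)\le\theta$. By (10), $\kappa_i^\sigma$ gives mass at least $(1-\theta)^2\ge1-2\theta$ to the required set. ∎

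### A.4 Generic Jacobi matrices

The map $J\mapsto\mu_J$ is a bijection from bounded Jacobi matrices to probability measures with infinite compact support. Each entry of $J$ is a continuous function of finitely many moments of $\mu_J$.

We use the following sum rule [12, equation (1.23) and Theorems 5–6]. Suppose that $J$ has essential spectrum $[-2,2]$, and let $\rho_J$ be the density of the absolutely continuous part of $\mu_J$. Define
$$\Sigma(J)=\sum_j\Big(\frac{b_j^2}4+\frac{a_j^2-1-\log a_j^2}2\Big).$$
Then
$$\Sigma(J)=\frac1{4\pi}\int_{-2}^2\log\Big(\frac{\sqrt{4-t^2}}{2\pi\rho_J(t)}\Big)\sqrt{4-t^2}\,dt+\sum_{x}F(x).\tag{11}$$
The last sum is over the eigenvalues $x$ of $J$ outside $[-2,2]$, and $F\ge0$ is an explicit function independent of $J$. Both sides may be infinite.

Let $\|u\|_{-N}^2=\sum_jj^{-2N}|u_j|^2$ and $\Omega_N=[-2+1/N,\,2-1/N]$. Define
$$D_N(J)=\big\{\lambda\in\Omega_N:\ \|k_n(\lambda,J)e_1\|_{-N}\le N\,\big|[k_n\mu_J](\lambda)\big|\ \text{ for all }n\ge N\big\}$$
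and $g_N(J)=\mu_J(D_N(J))$. Note that $[k_n\mu_J](\lambda)$ is the first entry of $k_n(\lambda,J)e_1$.

Write $J_l\rightsquigarrow J$ if the entries converge and the operator norms are bounded. Convergence in $\mathcal J_p$ implies this. In this case polynomial approximation shows that $\mu_{J_l}\to\mu_J$ weakly, and that $k_n(\lambda_l,J_l)e_1\to k_n(\lambda,J)e_1$ in $\ell^2$ whenever $\lambda_l\to\lambda$.

It follows that $D_N(J)$ is compact, and that every limit of points $\lambda_l\in D_N(J_l)$ along a subsequence lies in $D_N(J)$. So any closed neighborhood of $D_N(J)$ contains $D_N(J_l)$ for large $l$. Shrinking the neighborhood gives
$$\limsup_l\mu_J(D_N(J_l))\le g_N(J),\qquad\limsup_lg_N(J_l)\le g_N(J).\tag{12}$$

We say that $J$ has *finite range* if $a_j=1$ and $b_j=0$ for all large $j$.

**Lemma 5.** *Suppose that $a_j=1$ and $b_j=0$ for $j>j_0$. Let $0<\tau\le1/4$ and $N\in\mathbb N$. There is a finite range Jacobi matrix $J'$, whose coefficients with $j\le j_0$ are as close as desired to those of $J$, such that*
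$$\sum_{j>j_0}\big(|\log a_j'|^2+|b_j'|^2\big)\le8\tau,\qquad g_N(J')\le(1-\tau)g_N(J)+\tau^2.$$

*Proof.* Apply (iii) to a function supported in $(-2,2)$ and equal to $1$ on $\Omega_N$. This gives $N'\ge N$ such that $k_n(\lambda,\cdot)$ is not identically zero on $[-2,2]$ for any $n\ge N'$ and $\lambda\in\Omega_N$.

For $l\ge2$, partition $\Omega_N$ into finitely many intervals of positive length at most $1/l$. Apply Lemma 4 to their closures, with $\theta=1/l$ and with $N'$ in place of $N$. Take $w_i$ to be $\tau$ times the $\mu_J$-mass of the $i$th interval, and take $\omega=\mu_J-\tau\mu_J|_{\Omega_N}$. Let $\mu_l$ be the resulting measure and $J_l$ its Jacobi matrix.

By construction, $\mu_l\ge(1-\tau)\mu_J$, the two measures agree outside $\Omega_N$, and $\mu_l\to\mu_J$ weakly. They have the same support, so $J_l\rightsquigarrow J$.

**The decrease of $g_N$.** Suppose that $\lambda\in\Omega_N$ and $[k_n\mu_l](\lambda)=0$ for some $n\ge N'$. Since $\operatorname{supp}\mu_l\supset[-2,2]$,
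$$\|k_n(\lambda,J_l)e_1\|^2=\int k_n(\lambda,t)^2\,d\mu_l(t)>0.$$
Hence $\lambda\notin D_N(J_l)$. Lemma 4 therefore gives
$$g_N(J_l)\le(1-\tau)\mu_J(D_N(J_l))+2\tau/l.$$
By (12), this is less than $(1-\tau)g_N(J)+\tau^2$ for large $l$.

**The size of the perturbation.** The matrices $J_l$ and $J$ have the same eigenvalues outside $[-2,2]$, and $\rho_{J_l}\ge(1-\tau)\rho_J$. By (11),
$$\Sigma(J_l)\le\Sigma(J)-\tfrac12\log(1-\tau)\le\Sigma(J)+\tau.$$
The sum of the first $j_0$ terms of $\Sigma(J_l)$ tends to $\Sigma(J)$. For large $l$, the remaining terms, which are nonnegative, thus sum to at most $2\tau$.

The function $e^{2y}-1-2y$ exceeds $1$ for $y\le-1$ and is at least $y^2$ for $y\ge-1$. Since $4\tau\le1$, the logarithms of the off-diagonal entries of $J_l$ with $j>j_0$ lie in the second range. The tail of $J_l$ therefore satisfies the required bound $8\tau$.

Finally, fix a large $l$ and replace the coefficients of $J_l$ beyond a large index by $a_j=1$, $b_j=0$. This preserves the tail bound. By (12), it also preserves the bound on $g_N$ when the index is large enough. ∎

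*Proof of Theorem 3.* By (12), the set $U_N=\{J\in\mathcal J_p:g_N(J)<1/N\}$ is open. We show that it is dense. Finite range matrices are dense, so fix one such matrix $J^{(0)}$.

Let $0<\tau<1/(4N)$ and $T=\lceil\tau^{-1}\log(4N)\rceil$. Apply Lemma 5 repeatedly to obtain $J^{(1)},\dots,J^{(T)}$. At each step, take $j_0$ beyond the ranges of both the current matrix and $J^{(0)}$.

Since $p>2$, the new tail contributes at most $(8\tau)^{p/2}$ to $\operatorname{dist}_p(\cdot,J^{(0)})^p$. We keep the first $j_0$ coefficients so close to their previous values that their contribution increases by at most the same amount. Then
$$g_N(J^{(T)})\le(1-\tau)^T+\tau<\frac1N,\qquad\operatorname{dist}_p(J^{(T)},J^{(0)})^p\le2T(8\tau)^{p/2}.$$
The last quantity tends to zero with $\tau$, again because $p>2$. Thus $U_N$ is dense, and $\bigcap_NU_N$ is a dense $G_\delta$ by Baire's theorem.

Let $J\in\bigcap_NU_N$. Suppose that $\lambda\in(-2,2)$ and that some multiples of $k_n(\lambda,J)e_1$ converge weak-$*$ to a nonzero generalized eigenfunction. The limit has a nonzero first entry. Hence $[k_n\mu_J](\lambda)\ne0$ for large $n$, and the vectors
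$$\frac{k_n(\lambda,J)e_1}{[k_n\mu_J](\lambda)}$$
converge weak-$*$. By the Banach–Steinhaus theorem on the Fréchet space $\Phi$, they are bounded in one of the norms $\|\cdot\|_{-N_0}$. Therefore $\lambda\in D_N(J)$ for all large $N$.

By Fatou's lemma, $\mu_J(\liminf_ND_N(J))\le\liminf_Ng_N(J)=0$. So such points $\lambda$ form a $\mu_J$-null set. ∎

### A.5 Completion of the proofs

*Proof of Theorem 2.* Admissibility implies that $\eta$ is continuous and strictly increasing, that $\eta(\epsilon)\to0$ as $\epsilon\to0$, and that $\eta(\epsilon/4)\le\eta(\epsilon)/2$. Since $\eta(1)\ge1$, we may define $\epsilon_n$ by $\eta(\epsilon_n)=2^{-n}$. Then $\epsilon_n\to0$ and $\epsilon_{n+1}\ge\epsilon_n/4$, so
$$\int_{\epsilon_{n+1}}^{\epsilon_n}\frac{d\epsilon}{\epsilon L(\epsilon)^2}\le\frac{\log4}{L(\epsilon_n)^2}.$$
As (a) fails, $\sum_nL(\epsilon_n)^{-2}=\infty$. Lemma 2 now gives (5), and Theorem 3 applies. ∎

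*Proof that each of (b) and (c) implies (a).* Suppose that (a) fails. For any stable scheme with the accuracy in (b) or (c), Theorem 2 provides a Jacobi matrix for which convergence fails $\mu_J$-almost everywhere in $(-2,2)$. This interval has positive $\mu_J$-measure, so the scheme is not universal. This completes the proof of Theorem 1. ∎

*Proof of Corollary 4.* Suppose first that $K$ takes a negative value, and let a sequence of smoothing parameters tending to zero be prescribed. Let $\epsilon_n$ be its largest member not exceeding $2^{-n}$. Then $2^n\epsilon_n\in(1/2,1]$ for infinitely many $n$. By (7), the corresponding terms of (5) are at least $\frac14\int K^-W>0$. Theorem 3 gives the asserted divergence.

If $m\ge3$, then $\int x^2K(x)\,dx=0$, so $K$ takes a negative value. If $m=2$, solving (3) gives
$$K(x)=\frac{|z_1|^2\operatorname{Im}z_2+|z_2|^2\operatorname{Im}z_1-x\operatorname{Im}(z_1z_2)}{\pi|x-z_1|^2|x-z_2|^2}.$$
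This takes a negative value unless $z_1z_2\in\mathbb R$.

In the remaining cases, $K$ is bounded above and below by positive multiples of a kernel $Q$ allowed in Lemma 1. We take $Q=P$ if $m=1$, and $Q(x)=1/(1+x^4)$ if $m=2$ and $z_1z_2\in\mathbb R$. Dividing the estimate of Lemma 1 by $[K_\epsilon*\mu_f](\lambda)$ proves universality. ∎

*Proof of Proposition 5.* Whichever option is chosen, its inner product with $f$ has modulus at least $\frac12[P_\epsilon*\mu_f](\lambda)$. Lemma 1 with $Q=P$, applied to both $K$ and $P$, gives convergence. If $\mu_f$ has a continuous positive density near $\lambda$, then $[K_\epsilon*\mu_f](\lambda)$ and $[P_\epsilon*\mu_f](\lambda)$ have the same positive limit. The first option is then chosen for all small $\epsilon$. ∎

## References

1. Yu. M. Berezanskii, *Expansions in Eigenfunctions of Selfadjoint Operators*, American Mathematical Society, 1968.
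2. M. J. Colbrook, C. Drysdale and A. Horning, Rigged dynamic mode decomposition: data-driven generalized eigenfunction decompositions for Koopman operators, arXiv:2405.00782.
3. M. J. Colbrook, A. Horning and A. Townsend, Computing spectral measures of self-adjoint operators, *SIAM Review* 63 (2021), 489–524.
4. M. J. Colbrook, A. Horning and T. Xie, Computing generalized eigenfunctions in rigged Hilbert spaces, arXiv:2410.08343.
5. N. A. Derzko, Generalized eigenfunctions and real axis limits of the resolvent, *Trans. Amer. Math. Soc.* 174 (1972), 489–506.
6. L. P. Devroye and T. J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, *Ann. Statist.* 8 (1980), 231–239.
7. J. L. Doob, A relativized Fatou theorem, *Proc. Natl. Acad. Sci. USA* 45 (1959), 215–222.
8. I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.
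9. S. K. Godunov, A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics, *Mat. Sb.* 47 (1959), 271–306.
10. W. J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, *SIAM J. Numer. Anal.* 8 (1971), 158–177.
11. W. Greblicki, A. Krzyżak and M. Pawlak, Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.* 12 (1984), 1570–1575.
12. R. Killip and B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory, *Ann. of Math.* 158 (2003), 253–321.
13. P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, 1960.
14. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
15. A. G. Poltoratski, Boundary behavior of pseudocontinuable functions, *St. Petersburg Math. J.* 5 (1994), 389–406.
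16. B. Simon, Operators with singular continuous spectrum: I. General operators, *Ann. of Math.* 141 (1995), 131–145.
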